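\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\qb}{q^{\bullet}}

\begin{document}

\title{A Nash--Kuiper theorem for the \emph{energy shaping} of systems with indefinite actuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a mechanical system with $m$ actuators and $r$ unactuated degrees of freedom, the matching conditions of energy shaping are overdetermined unless $m$ is at least about $r^{2}/6$. We prove that they have a local positive definite solution, for every $r$, if the linearization is controllable and the actuation is \emph{indefinite}. The latter is an open condition on the symmetric products of the inputs, which can hold as soon as $m(m+1)/2>r$. The solution is continuous, the coefficients that the equations differentiate are $C^{1}$ outside the equilibrium configuration, and the equations hold there exactly. It gives asymptotic stabilization by a continuous feedback on the actuated velocities. The low regularity cannot be avoided: for large $r$, some analytic systems that satisfy our hypotheses have no smooth positive definite solution. With any nonzero mass-proportional viscous friction, the same hypotheses give a smooth stabilizing force and a smooth Lyapunov function of the form kinetic plus potential energy.
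\end{abstract}

\section{Introduction}

The \emph{energy shaping method} \cite{akw,blm,idapbc} stabilizes an underactuated mechanical system by means of a Lyapunov function $\hat H$ which is \emph{simple}, i.e.\ of the form kinetic plus potential energy. Grillo, Salomone and Zuccalli \cite{gsz} identified it with the simple \emph{Lyapunov constraint based method}. They showed that a smooth simple function $\hat H$ can be made non-increasing by a smooth feedback if and only if
\begin{equation}
\{\hat H,H\}=0\quad\text{on }\hat W.\label{mc}
\end{equation}
Here $H$ is the Hamiltonian, $W\subset T^{*}Q$ is the bundle of control forces, and $\hat W$ is its orthogonal complement for the kinetic term of $\hat H$. These are the \emph{matching conditions} in the form due to Chang \cite{chang}. Thus, the reach of every design based on a smooth simple Lyapunov function is decided by the solvability of (\ref{mc}).

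With $m$ actuators and $r$ unactuated degrees of freedom, (\ref{mc}) consists of $\binom{r+2}{3}+r$ equations and involves $rm+\binom{r+1}{2}+1$ unknown functions. It is therefore overdetermined unless $m$ is at least about $r^{2}/6$. For $r=1$, linear controllability is enough to solve it \cite{chang,ghar}. For $r=2$ and $m\geq2$, sufficient conditions were found by Ng, Chang and Labahn \cite{ncl}. For general $r$ there are integrability criteria \cite{glm,gsz2}, and recent work relies on special structure \cite{wu} or on approximate numerical matching \cite{neural}. We know of no published existence theorem for kinetic shaping that covers an open class of systems in the overdetermined range.

Our starting point is that only $\binom{r+1}{2}+1$ of the unknowns are differentiated in (\ref{mc}), as Chang observed for integrable $W$ \cite{chang}. The remaining ones need only be continuous. The aim of this paper is to show that, at this natural regularity, the count of equations ceases to be an obstruction. We assume that the linearization is controllable and that $W$ is \emph{indefinite} (Definition \ref{indef}). Both conditions are open, and they can be met whenever $m\geq\sqrt{2r}$. We prove the following.
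\begin{itemize}
\item The matching conditions have a positive definite solution near the equilibrium, in the weak sense of Definition \ref{weak}. It yields a continuous kinematic constraint that asymptotically stabilizes the system (Theorem \ref{main} and Corollary \ref{local}).
\item If the system has mass-proportional viscous friction, however small, there are a smooth stabilizing force and a smooth simple Lyapunov function (Theorem \ref{friction}).
\item Without friction and for large $r$, smooth positive definite solutions may fail to exist (Theorem \ref{none}).
\end{itemize}
The first two results hold, more generally, in any \emph{valley} on which $W$ is indefinite (Definition \ref{valley}). The basin of attraction then contains the rest states over any prescribed compact subset of the valley.

The situation is that of isometric embeddings, where Nash and Kuiper \cite{nash,kuiper} found $C^{1}$ solutions of an overdetermined system. We use their method of successive corrugations (see also \cite{gromov}). That vibrations of the actuators produce forces along symmetric products is well known in control theory \cite{bl,br}. Here the phase of each vibration is a function of the configuration. The main difficulty is that these corrugations spoil the potential equation along an $r$-dimensional submanifold through the equilibrium. We treat this submanifold with a second family of corrugations, which uses only two actuators for any $r$.

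\bigskip

The paper is organized as follows. Section 2 contains the definitions. Sections 3 and 4 develop the two families of corrugations. In Section 5 we combine them and prove the three theorems.

\bigskip

\textbf{Basic notation.} All data are smooth. The Hamiltonian $H$ is given by a Riemannian metric $g$ and a potential $h$ on an $n$-dimensional manifold $Q$, and $\qb$ is a critical point of $h$. The rank of $W$ is $m$, and $r=n-m\geq1$. We put $A=g^{\sharp}(W)\subset TQ$ and denote by $\nabla$ the Levi-Civita connection. Norms and estimates of polynomials in $p\in\R^{r}$ refer to their coefficients. For $f\in\R^{r}$ we write $\partial_{f}=f\cdot\partial/\partial p$.

\section{Some preliminary results}

\subsection{Weak solutions}

On a contractible open subset of $Q$, fix an $\R^{r}$-valued $1$-form $\theta$ with kernel $A$. Let $f=\theta(\operatorname{grad}h)$, and let $\Gamma$ be the symmetric tensor with $\Gamma(v,v)=(\nabla_{v}\theta)(v)$. The control system $\nabla_{\dot q}\dot q+\operatorname{grad}h\in A$ is equivalent to
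\begin{equation}
p=\theta(\dot q),\qquad\dot p=\Gamma(\dot q,\dot q)-f(q).\label{sys}
\end{equation}
A \emph{motion} is a $C^{1}$ curve $(q,p)$ satisfying (\ref{sys}).

By a \emph{triple} $(K,\hat h,X)$ we mean a field $K(q,p)=\frac12p\cdot k(q)p$ of positive definite quadratic forms, a function $\hat h(q)$, and a field of linear maps $X(q):\R^{r}\to T_{q}Q$ with $\theta X=\mathrm{id}$. We write $V=K+\hat h$. Each velocity is uniquely $v=Xp+z$ with $z\in A$. Completing the square, every simple function has the form
\begin{equation}
\hat H(g^{\flat}v)=V(q,p)+\tfrac12|z|^{2}\label{hat}
\end{equation}
for a unique triple and a unique metric on $A$. Moreover, $\hat W=g^{\flat}(\operatorname{im}X)$. Along a motion with $\dot q=Xp+z$ we have
\begin{equation}
\dot V=\cP+\cK+\psi(z)+\gamma(z,z),\label{vdot}
\end{equation}
where, for $z,z'\in A$,
\begin{align*}
\cP&=d\hat h(Xp)-\partial_{f}K, & \psi(z)&=d_{q}V(z)+2\,\Gamma(Xp,z)\cdot kp,\\
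\cK&=d_{q}K(Xp)+\Gamma(Xp,Xp)\cdot kp, & \gamma(z,z')&=\Gamma(z,z')\cdot kp.
\end{align*}
The last term of (\ref{hat}) vanishes to second order on $\hat W$. So, for smooth $\hat H$, the left side of (\ref{mc}) is $\cP+\cK$. Since $\cP$ is linear in $p$ and $\cK$ is cubic, (\ref{mc}) splits into the \emph{potential equation} $\cP=0$ and the \emph{kinetic equation} $\cK=0$. Neither contains derivatives of $X$.

\begin{definition}\label{weak}
A continuous simple function $\hat H$ is a \textbf{weak solution} of (\ref{mc}) if, outside $\qb$, the functions $K$ and $\hat h$ are $C^{1}$ and $\cP=\cK=0$.
\end{definition}

\begin{definition}\label{indef}
$W$ is \textbf{indefinite} at $q$ if, for every nonzero $\xi\in\R^{r}$, the quadratic form $a\mapsto\xi\cdot\Gamma(a,a)$ takes both signs on $A_{q}$.
\end{definition}

For a section $a$ of $A$ we have $\Gamma(a,a)=-\theta(\nabla_{a}a)$, so this is the usual indefiniteness of the symmetric product modulo the inputs \cite{bl}. It is an open condition, it implies $m\geq2$, and it means that every element of $\R^{r}$ is a sum of vectors $\Gamma(a,a)$. It holds, for instance, if the components of $\Gamma|_{A}$ are linearly independent and traceless, which is possible when $m(m+1)/2>r$.

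\subsection{Valleys}

The domains that we shall use are neighborhoods of a virtual holonomic constraint \cite{vhc} on which the force is restoring. Let $N\ni\qb$ be an $r$-dimensional submanifold transverse to $A$. Let $X_{0}:\R^{r}\to TN$ be the inverse of $\theta|_{TN}$, and put $F=X_{0}f$, a vector field on $N$.

\begin{definition}\label{valley}
A \textbf{valley} with \textbf{floor} $N$ is an open set $\Omega\subset Q$, identified with $N\times\R^{m}\ni(x,y)$ so that $N=\{y=0\}$, such that:
\begin{enumerate}
\item the vector field $y\cdot\partial/\partial y$ takes values in $A$;
\item $\qb$ is globally asymptotically stable for $-F$ on $N$;
\item $DF(\qb)$ is diagonalizable with eigenvalues $\omega_{i}^{2}$, where $\omega_{i}>0$ and $\omega_{i}+\omega_{j}\neq\omega_{l}$ for all $i,j,l$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{exv}
If the linearization at $\qb$ is controllable, every neighborhood of $\qb$ contains a valley.
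\end{lemma}

\emph{Proof.} The linearization is $\ddot q+Lq\in A$, and it is controllable if and only if the pair $(L,A)$ is. Decompose $T_{\qb}Q=D\oplus A$. By the Hautus test, the pair of blocks $(L_{DD},L_{DA})$ is controllable too. If $T_{\qb}N$ is the graph of $\Lambda:D\to A$, then $DF(\qb)$ is conjugate to $L_{DD}+L_{DA}\Lambda$. Pole placement gives item 3, and item 2 follows by shrinking $N$. For a frame $a_{1},\dots,a_{m}$ of $A$, let $(x,y)$ label the image of $x$ under the time-one flow of $\sum y^{\mu}a_{\mu}$, with $y$ in a small ball. A radial identification of this ball with $\R^{m}$ gives item 1.\ \ \ $\square$

\bigskip

A pair $(K_{0},h_{0})$ on $N$ forms a triple with $X_{0}$, whose $\cP$ and $\cK$ involve only derivatives along $N$. The next lemma combines a normal form with a construction familiar for gradient flows (compare \cite{bm}).

\begin{lemma}\label{floor}
On the floor of a valley there is a smooth triple $(K_{0},h_{0},X_{0})$ with $\cP=0$ whose kinetic residual $\cK_{0}$ vanishes at $\qb$. The function $h_{0}\geq0$ is proper, and its only critical point is a nondegenerate minimum at $\qb$, with value $0$.
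\end{lemma}

\emph{Proof.} The statement does not depend on the choice of $\theta$. Near $\qb$, take coordinates diagonalizing $DF(\qb)$ and assume $\theta|_{TN}=dx$. Motions in $N$ satisfy $\dot x=p$, $\dot p=\Gamma(p,p)-F(x)$. The derivative of $V_{2}=\frac12\sum(p_{i}^{2}+\omega_{i}^{2}x_{i}^{2})$ begins with a cubic in $(x,p)$, odd in $p$. The linear part of the vector field acts on cubics with eigenvalues $\sqrt{-1}\,(\pm\omega_{i}\pm\omega_{j}\pm\omega_{l})\neq0$, and it reverses parity in $p$. Hence there is a cubic $V_{3}$, even in $p$, such that the derivative of $V_{2}+V_{3}$ is of fourth order. For this function, $\cK(\qb)=0$ and $\cP=O(|x|^{3})$.

The components $F^{i}$ are local coordinates, so $\cP$ is a sum of terms $c(x)F^{i}F^{j}p_{l}$ with $c(0)=0$. Each term is cancelled by adding to the kinetic part
\[
\tfrac12c\,(F^{i}p_{j}p_{l}+F^{j}p_{i}p_{l}-F^{l}p_{i}p_{j})=O(|x|^{2}).
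\]
This gives the triple near $\qb$. The flow lines of $F$ identify $N\setminus\{\qb\}$ with the product of $\R$ and a small level set of $h_{0}$. So $h_{0}$ extends to a proper function with $Fh_{0}>0$ outside $\qb$. Where $Fh_{0}>0$, the equation $\cP=0$ has local positive definite solutions $K_{0}$. It is affine in $K_{0}$, so a partition of unity ends the proof.\ \ \ $\square$

\section{Corrugations outside the floor}

From now on, $\Omega$ is a valley on which $W$ is indefinite. A smooth triple on an open set $U\subset\Omega$ will be called \emph{regular} if $\cP=0$ and $d\hat h|_{A}$ vanishes nowhere.

\begin{lemma}\label{wave}
Consider a regular triple, a compactly supported section $a$ of $A$, and a function $\tau$, defined near its support, with $d\tau(a)=0$. Put $\zeta=d\tau(Xp)$. For large $\nu$ there is a regular triple, equal to the given one outside the support of $a$, such that up to uniform errors $O(1/\nu)$
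\begin{gather*}
V'=V,\qquad X'p=Xp+\zeta\cos(\nu\tau)\,a,\qquad\cK'=\cK+\tfrac12\zeta^{2}\gamma(a,a),\\
d_{q}V'=d_{q}V-\left(\psi(a)\cos\nu\tau+\tfrac12\zeta\,\gamma(a,a)\cos2\nu\tau\right)d\tau.
\end{gather*}
\end{lemma}

\emph{Proof.} Define $X'$ by the formula above, and
\[
V'=V-\nu^{-1}\left(\psi(a)\sin\nu\tau+\tfrac14\zeta\,\gamma(a,a)\sin2\nu\tau\right).
\]
This is again a quadratic form in $p$ plus a function of $q$. Since $d\tau(X'p)=\zeta$, Eq.\ (\ref{vdot}) gives
\[
\cP'+\cK'=\cK+\zeta^{2}\gamma(a,a)\left(\cos^{2}\nu\tau-\tfrac12\cos2\nu\tau\right)+O(1/\nu).
\]
This is the formula for $\cK'$, and it shows that $\cP'=O(1/\nu)$. Also,
\[
d\hat h'=d\hat h\circ(\mathrm{id}-\cos(\nu\tau)\,a\otimes d\tau)+O(1/\nu),
\]
and the map in parentheses is unipotent and preserves $A$. So, near the support of $a$, there is a smooth section $u$ of $A$, bounded uniformly in $\nu$, with $d\hat h'(u)=1$. Subtracting $\cP'u$ from $X'p$ restores the potential equation. It changes $\cK'$ by $O(1/\nu)$, because $d_{q}V'$ is bounded.\ \ \ $\square$

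\begin{proposition}\label{stage}
Consider a regular triple on $U$, a continuous field $G$ of cubic forms in $p$, and a continuous function $\varepsilon>0$. There is a regular triple such that, at every point of $U$,
\begin{gather*}
|V'-V|+|\cK'-\cK-G|\leq\varepsilon,\\
|X'-X|\leq c_{1}|G|^{1/2}+\varepsilon,\qquad|d_{q}V'-d_{q}V|\leq c_{2}|G|^{1/2}+\varepsilon.
\end{gather*}
Here $c_{1}$ is a locally bounded function of $(q,k)$, and $c_{2}$ of $(q,k,X,d_{q}V,G)$, for $q\in\Omega$. Both functions depend only on the system. If $G$ has compact support, the change of triple can be taken with compact support.
\end{proposition}

\emph{Proof.} Fix linear forms in $p$ whose squares are a basis of the quadratic forms. At $q_{0}\in U$, write $G$ as a sum of these squares multiplied by linear forms $\xi\cdot kp$. By indefiniteness and Carath\'eodory's theorem, each $\xi$ is a sum of at most $r+1$ vectors $\Gamma(a,a)$ with $|a|^{2}\leq c|\xi|$, where $c$ is locally bounded on $\Omega$. Thus
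\[
G(q_{0})=\sum_{l}\tfrac12\zeta_{l}^{2}\,\gamma(a_{l},a_{l}),\qquad0<|a_{l}|\leq c'|G(q_{0})|^{1/2},
\]
where the $\zeta_{l}$ are among the fixed forms and the number of terms is bounded in terms of $r$. Extend $a_{l}$ to a local section of $A$. Choose a first integral $\tau_{l}$ of it with $d\tau_{l}(q_{0})=\zeta_{l}\circ\theta$.

At $q_{0}$ we have $d\tau_{l}(\tilde Xp)=\zeta_{l}$ for \emph{every} right inverse $\tilde X$ of $\theta$. On a small neighborhood of $q_{0}$, this identity and the decomposition of $G$ hold with any prescribed accuracy, uniformly for $\tilde X$ in a given bounded set. Refine these neighborhoods to a locally finite cover by relatively compact sets, of multiplicity at most $n+1$. Take subordinate smooth functions $\chi_{i}$ with $\sum\chi_{i}^{2}=1$.

Now apply Lemma \ref{wave} successively to all the pairs $(\chi_{i}a_{l},\tau_{l})$, choosing each frequency after the previous ones. The number of corrugations that affect a point is bounded in terms of $n$. Induction over them gives the bound for $X'$, so that each $d\tau_{l}(X'p)$ stays close to $\zeta_{l}$, and then the bound for $d_{q}V'$. Their contributions to $\cK$ add up to $G$ within $\varepsilon$. No corrugation is used around a point where $G$ vanishes, which gives the last claim.\ \ \ $\square$

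\section{The matching conditions along the floor}

For the potentials that we shall use, $d\hat h|_{A}$ vanishes on the floor, so Section 3 does not apply there. Fix a compact set $C\subset\Omega$ containing $\qb$, and a set $N'=\{h_{0}<\mathrm{const}\}$ containing its projection to $N$. Put $\Omega'=N'\times\R^{m}$ and $N^{*}=N'\setminus\{\qb\}$. For constants $\sigma,M>0$, define
\begin{equation}
\iota(x,w)=\left(x,\;(\sigma h_{0}(x)+M|w|^{2})\,w\right).\label{iota}
\end{equation}
This is a smooth homeomorphism of $\Omega'$, and a diffeomorphism outside $\qb$.

\emph{Throughout this section, $\theta$, $\Gamma$ and $f$ denote their pull-backs by $\iota$.} They are smooth, and $\theta$ still has rank $r$. Its kernel $A$ contains $w\cdot\partial/\partial w$, and along $N'$ it is spanned by the vectors $\partial_{\mu}=\partial/\partial w^{\mu}$. Since $\iota=(x,\sigma h_{0}w)+O(|w|^{3})$, we have on $N'$
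\begin{equation}
\partial_{\mu}\theta,\quad\partial_{\mu}f,\quad\Gamma(\partial_{\mu},\cdot)\;=\;O(\sigma h_{0}),\label{small}
\end{equation}
uniformly in $\sigma\leq1$ and $M$. So, near the floor, moving $w$ has almost no mechanical effect.

\begin{proposition}\label{onN}
For suitable $\sigma$ and $M$, there is a continuous triple $(K,\hat h,X)$ on $\Omega'$, with $\hat h$ smooth and $\cP=0$, that has the following properties.
\begin{enumerate}
\item $\hat h$ is positive definite with respect to $\qb$. There are $E<E'$ such that $\hat h<E$ on $\iota^{-1}(C)$ and $\{\hat h\leq E'\}$ is compact. The form $d\hat h|_{A}$ vanishes exactly on $N'$, and transversally.
\item The triple is smooth outside $N'$, and $K$ is $C^{1}$ outside $\qb$. The residual $\cK$ extends continuously to $\Omega'$ and vanishes on $N'$.
\item At each point of $N^{*}$ there is $e\in A$ such that the quadratic form $\psi(e)$ is positive definite.
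\item There are smooth triples on $\Omega'$, with the same $\hat h$ and with $\cP=0$, for which $(K,X,\cK)$ converges locally uniformly to that of the given triple.
\end{enumerate}
\end{proposition}

The proof occupies the rest of the section.

\subsection{A first approximation}

Take $(K_{0},h_{0})$ from Lemma \ref{floor}. For $\beta>0$, define on $N'$
\[
K_{1}=e^{-\beta h_{0}}K_{0},\qquad h_{1}=(1-e^{-\beta h_{0}})/\beta,\qquad b=(\beta e^{\beta h_{0}})^{1/2}.
\]
The triple $(K_{1},h_{1},X_{0})$ solves the potential equation, and its kinetic residual is
\[
\cK_{1}=e^{-\beta h_{0}}\cK_{0}-b^{2}K_{1}\,\partial_{f}K_{1}.
\]
On $\Omega'$ put
\[
K=e^{bw^{1}}K_{1},\qquad\hat h=h_{1}+\tfrac12|w|^{2}.
\]
The potential will not be changed in this section.

Near $N'$, let $e'_{\mu}$ be the frame of $A$ dual to the forms $dw^{\mu}$. By (\ref{small}), $e'_{\mu}\hat h=\sum_{\mu'}P_{\mu\mu'}w^{\mu'}$, where $P$ is smooth and $P=I+O(\sigma h_{0})$ on $N'$. For small $\sigma$, the frame $e=P^{-1}e'$ is defined near $N'$ and satisfies
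\begin{equation}
e_{\mu}\hat h=w^{\mu}.\label{frame}
\end{equation}
Outside $N'$, the derivative of $\hat h$ along $w\cdot\partial/\partial w$ is positive. Choose $E<E'<\sup_{N'}h_{1}$ with $h_{1}<E$ on the projection of $C$. Since $|w|^{3}\leq|y|/M$, item 1 holds for large $M$.

For any smooth $X$, the form $\cP$ vanishes on $N'$. Near $N'$ we can write $\cP=\sum w^{\mu}c_{\mu}$, and by (\ref{frame}) we cancel it by subtracting $\sum c_{\mu}e_{\mu}$ from $Xp$. Elsewhere we use a multiple of $w\cdot\partial/\partial w$. A partition of unity gives a smooth $X$ with $\cP=0$.

Differentiate the identities $\cP=0$ and $\theta X=\mathrm{id}$ with respect to $w^{\mu}$, and use (\ref{small}). On $N'$ we obtain, up to errors $O(\sigma h_{0})$ that depend on $\beta$,
\begin{equation}
\begin{gathered}
dw^{\mu}(Xp)=\delta_{\mu1}\,b\,\partial_{f}K_{1},\qquad\psi(e_{\mu})=\delta_{\mu1}\,bK_{1},\\
\cK=\cK_{1}+bK_{1}\,dw^{1}(Xp)=e^{-\beta h_{0}}\cK_{0}.
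\end{gathered}\label{first}
\end{equation}

On $N^{*}$, measure vectors and polynomials with the Euclidean structure for which $K_{1}=\frac12|p|^{2}$. Write $\partial=\partial_{f}/|f|$ and $p_{1}=\partial K_{1}$, so that $p_{1}$ is the coordinate along $f$. For any triple and $\mu,\mu'\in\{1,2\}$, define
\begin{gather*}
\lambda_{\mu}=\frac{dw^{\mu}(Xp)}{b|f|},\qquad\psi_{\mu}=\frac{\psi(e_{\mu})}{b},\qquad\cR=\frac{\cK}{b^{2}|f|},\\
J_{\mu\mu'}=dw^{\mu'}(e_{\mu}),\qquad\gamma_{\mu\mu'}=|f|\,\gamma(e_{\mu},e_{\mu'}).
\end{gather*}
Let $\eta$ be the supremum over $N^{*}$ of the distance from $(\lambda,\psi,J,\gamma)$ to the \emph{model values}
\[
(\lambda_{1},\lambda_{2})=(p_{1},0),\qquad(\psi_{1},\psi_{2})=(K_{1},0),\qquad J=I,\qquad\gamma=0.
\]
Both $h_{0}/|f|$ and $|\cK_{0}|/|f|$ are bounded on $N^{*}$. The norm of $e^{-\beta h_{0}}\cK_{0}/(b^{2}|f|)$ equals $|\cK_{0}|/(\beta|f|)$, where the latter norms are those of $K_{0}$. By (\ref{first}), we can make $\eta$ and $\sup|\cR|$ as small as we wish, taking first $\beta$ large and then $\sigma$ small.

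\subsection{Corrugations that preserve the potential equation}

Let $\tau(x)$ be a first integral of $F$ on a small open subset of $N^{*}$, on which $|f|$ is within a factor $2$ of a constant $d$. The linear form $\zeta=d\tau(X_{0}p)$ satisfies $\partial\zeta=0$.

Let $s_{1},s_{2},\kappa$ be quadratic forms in $p$ with $\partial\kappa=0$. We suppose that they depend smoothly on $x$, with compact support in that subset, and periodically on a variable $t$. Extend them to small $w$ so that $\partial_{f}\kappa=0$ still holds, which is possible since $f\neq0$. Fix a cutoff function $\phi$ in the unit ball of $\R^{m}$, equal to $1$ near $0$. We add to the triple the increments
\begin{equation}
\begin{aligned}
\Delta K&=\phi(\nu w/d)\left(\nu^{-1}b^{2}|f|\,\kappa+b\,w^{1}s_{1}+b\,w^{2}s_{2}\right),\\
\Delta X\,p&=\phi(\nu w/d)\;b\left((\partial_{f}s_{1})\,e_{1}+(\partial_{f}s_{2})\,e_{2}\right),
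\end{aligned}\label{inc}
\end{equation}
evaluated at $t=\nu\tau(x)$. By (\ref{frame}), $d\hat h(\Delta X\,p)=\partial_{f}\Delta K$. Hence the potential equation is preserved \emph{exactly}.

On $N^{*}$ we have $d\tau(e_{\mu})=0$ and $d\tau(Xp)=\zeta$. By (\ref{vdot}), the new normalized residual there is
\begin{equation}
\cR+\zeta\,\frac{\partial\kappa}{\partial t}+\Phi(s)+O(1/\nu),\label{newR}
\end{equation}
where
\[
\Phi(s)=\sum_{\mu}\left(\lambda_{\mu}s_{\mu}+\psi_{\mu}\,\partial s_{\mu}\right)+\sum_{\mu,\mu'}\left(J_{\mu\mu'}\,s_{\mu'}\,\partial s_{\mu}+\gamma_{\mu\mu'}\,\partial s_{\mu}\,\partial s_{\mu'}\right).
\]
The quantities $\lambda_{\mu}$ and $\psi_{\mu}$ change by $O(|s|)+O(1/\nu)$, the $\gamma_{\mu\mu'}$ change by $O(1/\nu)$, and $J$ does not change.

In the next lemma, which concerns a single point of $N^{*}$, all constants depend only on $r$.

\begin{lemma}\label{alg}
Suppose that $\eta$ is small enough.
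\begin{enumerate}
\item Every cubic form $G$ can be written, with a bounded number of terms, as
\[
G=\partial(K_{1}s_{0})+\sum_{l}\tfrac12\varrho_{l}^{2}\,\zeta_{l}^{2}(p_{1}+\zeta_{l}),
\]
where $s_{0}$ is quadratic, the $\zeta_{l}$ are unit linear forms with $\partial\zeta_{l}=0$, and $|s_{0}|+\varrho_{l}^{2}\leq c|G|$. Moreover,
\[
\Phi(s_{0},0)=\partial(K_{1}s_{0})+O(\eta|s_{0}|+|s_{0}|^{2}).
\]
\item If $\partial\zeta=0$, $|\zeta|\leq2$ and $|\varrho|\leq1$, there are trigonometric polynomials $s(t)$ and $\kappa(t)$, of degree at most two and size $O(|\varrho|)$, with $\partial\kappa=0$ and
\[
\zeta\,\frac{\partial\kappa}{\partial t}+\Phi(s)=\tfrac12\varrho^{2}\zeta^{2}(p_{1}+\zeta)+O(\eta\varrho^{2}+|\varrho|^{3}).
\]
They depend smoothly on all the data.
\end{enumerate}
\end{lemma}

\emph{Proof.} Write $G=\partial G_{4}$ with $G_{4}$ quartic, and divide $G_{4}$ by $K_{1}$ as polynomials in $p_{1}$. The remainder has degree at most one in $p_{1}$. So $G=\partial(K_{1}s)+G'$ with $G'$ independent of $p_{1}$. Fix a finite symmetric set of unit forms $\zeta_{l}$, independent of $p_{1}$, whose cubes span the cubics independent of $p_{1}$. Then $G'=\sum\frac12\varrho_{l}^{2}\zeta_{l}^{3}$. Since $p_{1}\zeta_{l}^{2}=\partial(K_{1}\zeta_{l}^{2})$, the decomposition follows. The formula for $\Phi(s_{0},0)$ is read from the model values.

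For item 2, let $\alpha=(\alpha_{1},\alpha_{2})$ be a pair of linear forms. As $\partial\zeta=0$,
\[
\Phi(\zeta\alpha)=\zeta\,\ell(\alpha)+\zeta^{2}B(\alpha),
\]
where
\begin{align*}
\ell(\alpha)&=\sum\left(\lambda_{\mu}\alpha_{\mu}+\psi_{\mu}\,\partial\alpha_{\mu}\right),\\
B(\alpha)&=\sum\left(J_{\mu\mu'}\,\alpha_{\mu'}\,\partial\alpha_{\mu}+\gamma_{\mu\mu'}\,\partial\alpha_{\mu}\,\partial\alpha_{\mu'}\right).
\end{align*}
At the model values, the map $\alpha_{1}\mapsto\partial\ell(\alpha_{1},0)$ equals $\alpha_{1}+2p_{1}\partial\alpha_{1}$. It is therefore invertible for small $\eta$.

Take $\alpha_{2}=\varrho(p_{1}+\zeta)$ and determine $\alpha_{1}$ by $\partial\ell(\alpha)=0$. Then $\alpha_{1}=O(\eta|\varrho|)$ and $B(\alpha)=\varrho^{2}(p_{1}+\zeta)+O(\eta\varrho^{2})$. Next determine $\alpha'=(\alpha'_{1},0)=O(\varrho^{2})$ so that $S=\ell(\alpha')+\frac12\zeta B(\alpha)$ satisfies $\partial S=0$. Put
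\[
s=\zeta\,(\alpha\cos t+\alpha'\cos2t),\qquad\kappa=-\ell(\alpha)\sin t-\tfrac12S\sin2t.
\]
Then $\Phi(s)=\zeta\ell(\alpha)\cos t+\zeta S\cos2t+\frac12\zeta^{2}B(\alpha)+O(|\varrho|^{3})$, and the claim follows.\ \ \ $\square$

\subsection{The iteration}

Suppose that the triple is smooth outside $\qb$ and that $|\cR|\leq\delta$ on $N^{*}$, with $\delta$ and $\eta$ small. At each $x_{0}\in N^{*}$, decompose $-\cR(x_{0})$ by Lemma \ref{alg}. Extend $s_{0}$ smoothly. Since $F(x_{0})\neq0$, there are first integrals $\tau_{l}$ of $F$ with $d\tau_{l}(X_{0}p)=\zeta_{l}$ at $x_{0}$, and we extend $\zeta_{l}$ by this formula. Near $x_{0}$ the decomposition holds within $\delta/8$, we have $|\zeta_{l}|\leq2$, and $|f|$ is within a factor $2$ of $d=|f(x_{0})|$.

Refine these neighborhoods to a locally finite cover of $N^{*}$ by relatively compact sets, of multiplicity at most $r+1$, and take subordinate functions with $\sum\chi_{i}^{2}=1$. On the $i$-th set apply (\ref{inc}) once with $s=(\chi_{i}^{2}s_{0},0)$ and $\kappa=0$. Then apply it once for each $l$, with the polynomials of Lemma \ref{alg} for $\zeta_{l}$ and $\varrho=\chi_{i}\varrho_{l}$, computed for the current triple. Choose each frequency large, after the previous ones. By (\ref{newR}), the resulting triple satisfies
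\[
|\cR'|\leq\delta/4+c\,(\eta+\sqrt{\delta})\,\delta,\qquad\eta'\leq\eta+c\sqrt{\delta},
\]
with $c$ depending only on $r$. Choose $\beta$ and $\sigma$ so that the initial values of $\eta$ and $\delta=\delta_{0}$ are small enough. We can then repeat this stage indefinitely, with $\delta_{j}=2^{-j}\delta_{0}$, and $\eta$ remains small.

It remains to estimate the increments outside the floor. In stage $j$, the forms $s$ and $\kappa$ and their $t$-derivatives are $O(\sqrt{\delta_{j}})$, and (\ref{inc}) is supported in $|w|\leq d/\nu$. So, for large $\nu$,
\begin{equation}
\begin{gathered}
|\partial_{w}\Delta K|\leq c'\sqrt{\delta_{j}},\\
|\Delta K|+|\partial_{x}\Delta K|+|\Delta X|\leq c'\,|f(x,0)|\sqrt{\delta_{j}},
\end{gathered}\label{bounds}
\end{equation}
where $c'$ is independent of $j$ and of the open set. We also take $\nu\geq2^{j}$, and $\nu$ so large that $K$ stays above one half of its initial value.

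The series of all increments is locally finite outside $N'$. By (\ref{bounds}) and the bounded multiplicity, it converges uniformly, and the series for $K$ converges in $C^{1}$ outside $\qb$. The limit satisfies $\cP=0$, and $\cK=0$ on $N^{*}$.

For the initial triple, (\ref{first}) shows that $\cK$ and $dw^{\mu}(Xp)$ vanish at $\qb$. In $\cK$, the derivatives $\partial_{w}K$ only occur multiplied by $dw^{\mu}(Xp)$. Hence (\ref{bounds}) implies that $\cK\to0$ as $q\to\qb$, uniformly for the limit and for all the finite partial sums. This proves item 2 of Proposition \ref{onN}. The finite partial sums are smooth, so it also proves item 4. Item 3 holds with $e=e_{1}$, because $\psi_{1}$ stays close to $K_{1}$.\ \ \ $\square$

\section{Existence of solutions}

\subsection{Weak solutions and stabilization}

\begin{theorem}\label{main}
Let $\Omega$ be a valley on which $W$ is indefinite, and let $C\subset\Omega$ be compact. There are an open set $\Omega'\supset C\cup\{\qb\}$ and a weak solution $\hat H$ of (\ref{mc}) on $T^{*}\Omega'$, positive definite with respect to $(\qb,0)$, with the following properties.
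\begin{enumerate}
\item For some $E>0$, the set $\{V\leq E\}\subset\Omega'\times\R^{r}$ is compact and contains $C\times\{0\}$.
\item There is a continuous map $z(q,p)\in A_{q}$ such that $V$ is non-increasing along every motion that satisfies the constraint
\begin{equation}
\dot q=X(q)p+z(q,p).\label{constraint}
\end{equation}
For these motions $(\qb,0)$ is asymptotically stable, and all those starting in $\{V\leq E\}$ converge to it.
\end{enumerate}
\end{theorem}

\emph{Proof.} Transport the triple of Proposition \ref{onN} by $\iota$, replacing $X$ by $(d\iota\,X)\circ\iota^{-1}$. We obtain a continuous triple for the original system. It is regular on $U=\Omega'\setminus N'$, and its residual $\cK$ tends to zero at $N'$. We shall remove this residual and, at the same time, make $\psi$ oscillate along all motions with $p\neq0$.

\emph{Tests.} A \emph{test} consists of a function $\chi\in C_{c}^{\infty}(U)$, a section $e$ of $A$, and a function $\tau$ with $d\tau(e)=0$, the last two defined near the support of $\chi$. Given $q\in U$, $v\in T_{q}Q\setminus A_{q}$ and $\xi\neq0$, indefiniteness provides a test such that
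\begin{equation}
\chi=1\text{ near }q,\qquad d\tau(v)\neq0,\qquad\xi\cdot\Gamma(e,e)(q)\neq0.\label{test}
\end{equation}
These conditions are open in $(q,v,\xi)$, so countably many tests suffice. List them as $(\chi_{j},e_{j},\tau_{j})$, $j\geq1$, repeating each one infinitely often.

\emph{Construction.} In step $0$, apply Proposition \ref{stage} with $G=-\cK$. In step $j\geq1$, put $a=t_{j}\chi_{j}e_{j}$, with $t_{j}>0$ to be chosen. Apply Proposition \ref{stage} with
\[
G=-\cK-\tfrac12\,d\tau_{j}(Xp)^{2}\,\gamma(a,a),
\]
and then Lemma \ref{wave} with $a$, $\tau_{j}$ and a large frequency $\nu_{j}$.

For $j\geq1$, let $d_{j}$ be the supremum of the change of $(X,V,d_{q}V)$ during step $j$. Apart from errors that are pointwise as small as we wish, the residual left by step $j$ comes from the change of $d\tau_{j}(Xp)$ within that step. It is supported in the support of $\chi_{j}$, and it is $O(t_{j}^{2}d_{j})$. Consequently, with small enough tolerances,
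\[
d_{1}\leq L_{0}t_{1},\qquad d_{j+1}\leq L_{j}\left(t_{j}\sqrt{d_{j}}+t_{j+1}\right).
\]
The constants $L_{j}$ can be fixed in advance, as long as $\sum d_{j}\leq1$ and $k$ stays close to its initial value. If $t_{j}$ decreases fast enough, these inequalities give first $d_{j}\leq2L_{j-1}t_{j-1}$, and then
\begin{equation}
\sum_{j}d_{j}\leq1,\qquad\sum_{i>j}d_{i}=o(t_{j}).\label{tail}
\end{equation}
So $X$ converges uniformly and $V$ converges in $C^{1}$ on $U$. The limit satisfies $\cP=\cK=0$ there.

Take the tolerances tending to zero at $N'$. Then the change of $X$ in each step tends to zero at $N'$, by the bound with $c_{1}$, and so does the total change. We also require the total change of $V$ to be $O(|y|^{2})$, less than $(E'-E)/2$, and small enough to preserve positivity and the inequality $\hat h<E$ on $C$. The limit then extends continuously across $N'$. It has there the same $X$ and $V$ as before, and the same $d_{q}V$ on $N^{*}$; the bound with $c_{2}$ shows that $d_{q}V$ is continuous at $N^{*}$. By (\ref{hat}) we obtain a weak solution that satisfies item 1.

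\emph{Detectability.} We claim that there is no motion in $U$, on an open interval of time, with $\dot q=Xp$, $p\neq0$ and $\psi=0$. Otherwise, choose a test satisfying (\ref{test}) for $(q,\dot q,kp)$ at some instant. Let $j$ run through the indices of this test. Since $d\tau(e)=0$, Lemma \ref{wave} and (\ref{tail}) give, near that point,
\[
\psi(e)=u_{j}+2t_{j}\,d\tau(Xp)\,\gamma(e,e)\cos(\nu_{j}\tau)+o(t_{j}).
\]
Here $u_{j}$ is the smooth function $\psi(e)$ just before the last corrugation of step $j$. It is known before $\nu_{j}$ is chosen, so we may assume that its $C^{1}$ norm on the support of $\chi$ is $o(t_{j}\nu_{j})$. Along the motion $\dot\tau\neq0$. So the cosine takes the values $1$ and $-1$ at times within $O(1/\nu_{j})$ of the given instant. The corresponding values of $\psi(e)$ differ by
\[
4t_{j}\left(d\tau(Xp)\,\gamma(e,e)+o(1)\right),
\]
which is nonzero for large $j$. This proves the claim.

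\emph{Damping.} For $q\neq\qb$, identify $\psi$ with an element of $A$ by means of $g$, and put $z=-\mu\psi$. Choose the continuous function $\mu(q,p)>0$ so small that
\[
|\gamma(z,z)|\leq\tfrac12\mu|\psi|^{2},\qquad|z|\leq\operatorname{dist}(q,\qb).
\]
Put $z=0$ over $\qb$. Then (\ref{sys}) and (\ref{constraint}) define a continuous vector field, and (\ref{vdot}) gives $\dot V\leq-\frac12\mu|\psi|^{2}$ whenever $q\neq\qb$. The instants with $q=\qb$ and $V>0$ are isolated, because $\dot q\neq0$ at them. Hence $V$ is non-increasing along all solutions, and the equilibrium is stable.

By the Arzel\`a--Ascoli theorem, the limit set of a solution in $\{V\leq E\}$ is a union of solutions along which $V$ is constant. On them, $\psi=0$ and $z=0$ whenever $q\neq\qb$. If $p\neq0$ at such an instant, item 3 of Proposition \ref{onN} excludes $q\in N^{*}$, and the claim excludes $q\in U$. So $p$ vanishes identically, and then $f=0$. If $q\neq\qb$, then $d\hat h|_{A}=\psi=0$. The nonvanishing of $d\hat h|_{A}$ on $U$ holds after step $0$, and it survives the later steps if the $t_{j}$ and the tolerances are small enough. Thus $q\in N'$, where $f$ vanishes only at $\qb$. The limit set is therefore the equilibrium.\ \ \ $\square$

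\bigskip

Together with Lemma \ref{exv}, this gives the local result.

\begin{corollary}\label{local}
Suppose that the linearization at $\qb$ is controllable and that $W$ is indefinite at $\qb$. Then, for any degree of underactuation, (\ref{mc}) has a positive definite weak solution near $\qb$, and a continuous constraint (\ref{constraint}) asymptotically stabilizes the equilibrium with Lyapunov function $V$.
\end{corollary}

\begin{remark}
Eq.\ (\ref{constraint}) is a feedback on the actuated velocities, as in the theory of moving constraints \cite{br}. The unactuated equations (\ref{sys}) hold in the classical sense. The actuated velocities are only known to be continuous in time, so the force that imposes the constraint must be understood as a distribution.
\end{remark}

\subsection{Smooth Lyapunov functions in the presence of friction}

With friction, finitely many corrugations are enough.

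\begin{theorem}\label{friction}
Let $\Omega$ and $C$ be as in Theorem \ref{main}, and let $\varkappa>0$. The system
\[
\nabla_{\dot q}\dot q+\operatorname{grad}h+\varkappa\,\dot q=u\in A
\]
is asymptotically stabilized at $(\qb,0)$ by a smooth feedback, with a smooth simple Lyapunov function. Both are defined over a neighborhood of $C\cup\{\qb\}$. The Lyapunov inequality holds on a compact sublevel set that contains the rest states over $C$ and lies in the basin of attraction.
\end{theorem}

\emph{Proof.} We first construct smooth triples with $\cP=0$ and $\cK$ arbitrarily small. Work with the pulled-back data, near the compact set $\Sigma=\{\hat h\leq E'\}$ of Proposition \ref{onN}. By its items 2 and 4, there is a smooth triple with $\cP=0$ and with $\cK$ as small as we wish near $N'\cap\Sigma$. Apply Proposition \ref{stage}, with a field $G$ of compact support outside $N'$, to make $\cK$ small on all of $\Sigma$. The function $V$ stays as close as we wish, on $\Sigma$, to that of Proposition \ref{onN}.

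Now replace $\sigma h_{0}$ by $\sigma h_{0}+s$ in (\ref{iota}), with $s>0$. This gives a diffeomorphism $\iota_{s}$. The data pulled back by $\iota_{s}$ converge in $C^{\infty}$ as $s\to0$, and $\theta$ and $f$ do not change at points of $N'$. Replace $X$ by $X(\theta_{s}X)^{-1}$. The new $\cP$ vanishes on $N'$ and tends to zero in $C^{1}$. For small $s$, the form $d\hat h|_{\ker\theta_{s}}$ still vanishes exactly on $N'$, and transversally. Dividing by it as in Section 4.1, we restore $\cP=0$ by a smooth and uniformly small change of $X$. Transport by $\iota_{s}$ gives a smooth triple for the original system, with $\cK$ arbitrarily small and $\hat h<E$ on $C$.

Define $\hat H$ by (\ref{hat}). Friction adds $-2\varkappa K$ to (\ref{vdot}). The derivatives of the components of $z$ in an orthonormal frame can be assigned freely by the force. So there is a smooth feedback, vanishing at the equilibrium, that imposes
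\[
\dot z=-\psi-\gamma(z,\cdot)-z.
\]
For this feedback, $d\hat H/dt=\cK-2\varkappa K-|z|^{2}$. On $\{\hat H\leq E\}$, the norms of $p$ and $k^{-1}$ are bounded independently of the size of $\cK$. Hence we can arrange that $\cK\leq\varkappa K$ there. On an invariant set with $p=z=0$ we have $f=0$ and $d\hat h|_{A}=0$, so $q=\qb$. LaSalle's principle ends the proof.\ \ \ $\square$

\subsection{Smooth solutions need not exist}

Finally, we show that the solution of Corollary \ref{local} cannot in general be smooth. We use a count of jets, in the spirit of the non-existence results for Killing tensors \cite{km}.

\begin{theorem}\label{none}
If $r$ is large enough and $\sqrt{2r}\leq m\leq r/2$, there are analytic systems that satisfy the hypotheses of Corollary \ref{local} and for which (\ref{mc}) has no smooth positive definite solution near $\qb$.
\end{theorem}

\emph{Proof.} Take $q=(x,y)\in\R^{r}\times\R^{m}$, with momenta $(p,p')$, and $W=\operatorname{span}(dy^{\mu})$. Near $\qb=0$, let $H=\mathfrak H+h$, where
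\[
\mathfrak H=\tfrac12\left(|p|^{2}+|p'|^{2}\right)-\sum_{i}x_{i}B_{i}(p')+Z(x,p).
\]
The $B_{i}$ are linearly independent traceless quadratic forms, so $W$ is indefinite at $0$. The potential $h$ is a negative definite quadratic form, given by a tridiagonal matrix with nonzero off-diagonal entries, so the linearization is controllable. The polynomial $Z$, to be chosen, lies in the space $\mathcal Z$ of forms of degree $4$ in $x$ and $2$ in $p$.

Suppose that there is a smooth positive definite solution, and write $\hat W=\{p'=\Lambda(q)p\}$. Put $k_{0}=k(0)$ and $v=(p,\Lambda(0)p)$. Differentiating the potential equation at $0$ along $v$ gives
\[
0\leq\operatorname{Hess}\hat h(v,v)=\operatorname{Hess}h\left(v,(k_{0}p,0)\right).
\]
This fails if $p$ is an eigenvector of $k_{0}$ with $\Lambda(0)p=0$. So every eigenvalue of $k_{0}$ has multiplicity at most $m$.

The kinetic equation is $\{K,\mathfrak H\}=0$ on $\hat W$. Restrict it to $y=\Lambda(0)x$ and take the terms of degree $3$ in $x$. With $D_{k}=\sum_{i}(kp)_{i}\,\partial/\partial x_{i}$, we get
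\begin{equation}
D_{k_{0}}Z\in\Xi+D_{I}\mathcal Z.\label{jet}
\end{equation}
The term $D_{I}\mathcal Z$ accounts for the fourth derivatives of $K$. The form $\Xi$ is independent of $Z$ and depends polynomially on the $3$-jets of $K$ and $\Lambda$ at $0$, that is, on $O(r^{5})$ parameters.

Fix these parameters and diagonalize $k_{0}$ orthogonally, with eigenvalues $k_{1},\dots,k_{r}$. Both $D_{k_{0}}$ and $D_{I}$ preserve the degree in each pair $(x_{i},p_{i})$. Consider the polynomials of degree one in each of six pairs, say the first six, and declare their monomials orthonormal. The adjoint of $D_{k_{0}}$ is $\sum k_{i}x_{i}\,\partial/\partial p_{i}$, which sends $x_{1}p_{2}-x_{2}p_{1}$ to $(k_{2}-k_{1})x_{1}x_{2}$. Therefore
\[
(x_{1}p_{2}-x_{2}p_{1})(x_{3}p_{4}-x_{4}p_{3})(x_{5}p_{6}-x_{6}p_{5})
\]
is orthogonal to $D_{I}\mathcal Z$, but not to $D_{k_{0}}\mathcal Z$ if $k_{1}\neq k_{2}$.

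Since the multiplicities are at most $r/2$, at least half of the sets of six indices contain two different eigenvalues. Thus (\ref{jet}) imposes at least $\frac12\binom r6$ independent affine conditions on $Z$. For large $r$, this exceeds the number of parameters. The polynomials $Z$ that admit a solution then lie in a semialgebraic subset of $\mathcal Z$ of positive codimension, and any $Z$ outside it proves the theorem.\ \ \ $\square$

\bigskip

By \cite{gsz}, no smooth feedback for these frictionless systems has a smooth simple Lyapunov function. Yet they have a weak solution of the matching conditions, and they acquire a smooth simple Lyapunov function under any mass-proportional friction.

Indefiniteness was not used in Section 4. We do not know whether it can be replaced in Corollary \ref{local} by the weaker condition that the vectors $\Gamma(a,a)$ span $\R^{r}$, which is generic when $m(m+1)/2\geq r$.

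\end{document}
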